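# Computing the proximal operator of the $q$-th power of the $\ell_{1,q}$-norm without sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known method for evaluating the proximal operator of $\ell_{1,q}^q$ with $0<q<1$ begins by sorting each group. This note determines when that cost can be avoided. On a group of size $n$, the operator can be computed exactly in $O(n)$ steps with one rounding to $\{0,\dots,n\}$ per coordinate. For rational $q$, the optimal number of steps with $B$ bits of rounding is $\Theta(n+(n\log_2n-B)_+)$, even if an objective error below $(4n)^{-6}$ is allowed. With arithmetic and comparisons alone, deciding whether zero is a proximal point takes $\Omega(n\log n)$ steps, even for randomized algorithms with bounded error.

## 1. Introduction

In many regression and recovery problems only a few groups of variables are active, and an active group may itself be sparse. Let $\mathcal G_1,\dots,\mathcal G_r$ be a partition of $[l]:=\{1,\dots,l\}$ and let $0<q<1$. A standard model for this situation is
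$$\min_{x\in\mathbb R^l}\ \frac12\|Ax-b\|_2^2+\lambda\|x\|_{1,q}^q,\qquad \|x\|_{1,q}^q:=\sum_{i=1}^r\|x_{\mathcal G_i}\|_1^q,$$
known as group bridge [1] or $\ell_{1,q}$ regularization [2]. Each iteration of the proximal gradient method evaluates, on every group,
$$\operatorname{prox}_{\nu\|\cdot\|_1^q}(y):=\arg\min_{u\in\mathbb R^n}J_y(u),\qquad J_y(u):=\nu\|u\|_1^q+\frac12\|u-y\|_2^2 .$$

The scalar case $n=1$ is treated in [3] and, through series expansions, in [4]. Powers of the $\ell_1$-norm with exponent above one are treated in [5]. For $0<q<1$, Lin, Chen, Feng and Liu [6] corrected two formulas of [2] and described the operator for sorted input. Their description has one candidate for each support size. Implemented with prefix sums, it takes $O(n\log n)$ steps and solves up to $n$ scalar equations. We know of no faster exact method and no superlinear lower bound in the literature.

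For related convex problems, sorting can be replaced by a linear-time median search [7, 8], because the threshold is the zero of a monotone function. This covers projection onto the $\ell_1$-ball and the exponents $q>1$. For $0<q<1$, however, the threshold minimizes a function that can have about $n$ local minima. We therefore ask: *does nonconvexity force one to pay for sorting?*

The answer depends on the floor function. Section 2 reduces the problem to one variable and fixes the model of computation. Section 3 gives an exact linear-time algorithm that performs one rounding per coordinate. Section 4 shows that, for rational $q$ and group sizes $n_1,\dots,n_r$, the optimal number of steps with $B$ bits of rounding is
$$\Theta\Big(l+\Big(\sum_{i=1}^r n_i\log_2 n_i-B\Big)_+\Big).$$
Thus the algorithm has optimal order of running time, and no linear-time algorithm saves more than $O(l)$ of its rounding bits. Section 4 also contains a lower bound for randomized algorithms, and Section 5 concludes. A classical problem with a similar dependence on the floor function is the maximum gap problem [9, 10].

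## 2. Preliminaries

Fix $\nu>0$ and $0<q<1$. We write $x_+:=\max\{x,0\}$, componentwise for vectors, and $\mathbf 1$ for the vector of ones. The symbol $\log$ denotes the logarithm to base two. The proximal operator commutes with sign changes, so it suffices to compute it for $y\ge0$. We denote the $k$-th largest entry of $y$ by $y_{[k]}$, with $y_{[n+1]}:=0$, and put $N(t):=\#\{i:y_i>t\}$.

### 2.1. Reduction to a threshold

For $t>0$ let
$$a(t):=\Big(\frac{\nu q}{t}\Big)^{\frac1{1-q}},\qquad \phi(t):=\max_{a\ge0}(\nu a^q-ta)=\frac{1-q}{q}\,t\,a(t).$$
Then $\phi'(t)=-a(t)$ and
$$\phi''(t)=\gamma t^{-\beta},\qquad \beta:=\frac{2-q}{1-q}>2,\qquad \gamma:=\frac{(\nu q)^{1/(1-q)}}{1-q}.$$
For $y\ge0$ define
$$F_y(t):=\phi(t)-\frac12\sum_{i=1}^n(y_i-t)_+^2,\qquad F_y(\infty):=0 .$$
This function is continuous on $(0,\infty]$, is $C^1$ on $(0,\infty)$, and tends to $+\infty$ at $0$. Its derivatives are
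$$F_y'(t)=-a(t)+\sum_{i=1}^n(y_i-t)_+,\qquad F_y''(t)=\phi''(t)-N(t),\tag{1}$$
where the second formula holds away from the entries of $y$. We set $F_y'(0):=-\infty$.

The next lemma rests on the usual variational form of the penalty, which is used in another parametrization in [1].

**Lemma 2.1.** *For $y\ge0$, one has $\min J_y-J_y(0)=\min_{(0,\infty]}F_y$ and*
$$\operatorname{prox}_{\nu\|\cdot\|_1^q}(y)=\big\{(y-t\mathbf 1)_+:\ t\text{ minimizes }F_y\text{ on }(0,\infty]\big\}.$$

*Proof.* With $\phi(\infty)=0$ and $\infty\cdot0=0$, we have $\nu a^q=\min_{t\in(0,\infty]}(\phi(t)+ta)$ for every $a\ge0$. Hence $J_y(u)-J_y(0)$ is the minimum over $t$ of
$$\phi(t)+t\|u\|_1+\tfrac12\|u\|_2^2-\langle u,y\rangle .$$
For fixed $t$, this expression has the unique minimizer $u=(y-t\mathbf 1)_+$, with value $F_y(t)$. Minimizing in both orders proves the lemma. $\square$

We call the minimizers of $F_y$ the *optimal thresholds*. Suppose that $F_y'(t)=0$, and that $s$ entries, with sum $S$, exceed $t$. Then $s\ge1$, and $a=a(t)$ solves the equation of [6],
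$$a+s\nu q\,a^{q-1}=S.\tag{2}$$
The left side is strictly convex in $a$, and its derivative at $a(t)$ is $1-s/\phi''(t)$. Therefore $a(t)$ is the largest root of (2) whenever $s\le\phi''(t)$.

### 2.2. The model of computation

Algorithms work with real numbers. Each of the following counts as one step:

- reading an input coordinate or writing an output coordinate;
- applying an operation from a fixed finite list to earlier values or real constants;
- branching on the sign of a value;
- *rounding* a value $x$ to $M$ levels, that is, branching on $\min\{M-1,\lfloor x_+\rfloor\}$. This step uses $\log M$ *bits*.

Counters and results of rounding may serve as array indices. In a fixed dimension, an algorithm unrolls into a tree. Its *cost* is the largest number of steps on a path, and its *budget* is the largest number of bits on a path.

Except in Section 4.3, the list contains $+,-,\times,/$, the fixed powers used below, and the largest root of (2) as a function of $(s,S)$. For rational $q$ all of these are semialgebraic, and we allow finitely many further semialgebraic operations.

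We use Ben-Or's bound [11, Theorem 2]: a subset of $\mathbb R^N$ defined by polynomial equations and $h$ polynomial inequalities, all of degree at most $d$ with $d\ge2$, has at most $d(2d-1)^{N+h-1}$ connected components. His counting argument extends to rounding as follows.

**Lemma 2.2.** *Consider a tree with semialgebraic operations, $l$ inputs, cost $T$ and budget $B$. The set of inputs that reach a prescribed set of leaves has at most $2^{B+O(T+l)}$ connected components.*

*Proof.* For some constant $c\ge3$, the graph of each operation is a union of at most $c$ sets, each defined by at most $c$ polynomial equations and inequalities of degree at most $c$. Regard the choice among these sets as an additional branching. A descent that chooses children uniformly at random reaches each leaf with probability at least $c^{-T}2^{-B}$. So there are at most $c^T2^B$ paths.

Fix a path and introduce a variable for each computed value. The inputs following this path form the projection of a set in at most $l+T$ variables, defined by at most $cT$ conditions of degree at most $c$. By Ben-Or's bound it has $2^{O(T+l)}$ components. Projection does not increase this number. $\square$

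## 3. The proximal operator in linear time

### 3.1. Main results

Since $N(t)$ is an integer, whether $F_y''(t)\ge0$ in (1) depends on $\phi''(t)$ only through its integer part. We therefore cut the axis at the points
$$b_k:=(\gamma/k)^{1/\beta}\quad(k\in[n]),\qquad b_{n+1}:=0 .$$
They do not depend on $y$, and $\phi''(b_k)=k$ for $k\in[n]$. Let $p_k$ be the point of $[b_{k+1},b_k]$ nearest to $y_{[k+1]}$.

**Lemma 3.1.** *For each $k\in[n]$, the function $F_y'$ is strictly decreasing on $(b_{k+1},p_k]$ and strictly increasing on $(p_k,b_k]$. Every finite local minimizer of $F_y$ lies in one of the intervals $(p_k,b_k]$.*

*Proof.* If $b_{k+1}<t<p_k$, then $t<y_{[k+1]}$, so $k<n$ and $N(t)\ge k+1>\phi''(t)$. If $p_k<t<b_k$, then $t>y_{[k+1]}$, so $N(t)\le k<\phi''(t)$. The first assertion follows from (1).

Now let $F_y'(t)=0$. If $t\in(b_{k+1},p_k]$, then $F_y'>0$ immediately to the left of $t$, so $t$ is not a local minimizer. If $t>b_1$, then $N(t)\ge1$ by (1). Hence $N\ge1>\phi''$ near $t$, and $t$ is a strict local maximizer. $\square$

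**Algorithm 1.** The input is an unsorted vector $y\ge0$.

1. Put each positive entry $y_i$ into the list $Y_k$ with $k=\min\{n,\lfloor\gamma y_i^{-\beta}\rfloor\}$.
2. For $k=1,\dots,n$, accumulate the number, the sum and the sum of squares of the entries in $Y_0,\dots,Y_{k-1}$.
3. For each $k\in[n]$, find $p_k$. If $F_y'(p_k)<0\le F_y'(b_k)$, find the zero $t_k^*$ of $F_y'$ in $(p_k,b_k]$.
4. Among these zeros and $\infty$, return those with the least value of $F_y$.

**Theorem 3.2.** *For every real $q\in(0,1)$, Algorithm 1 returns all optimal thresholds in $O(n)$ steps in the worst case. It uses at most $n$ roundings, each to $n+1$ levels. The implied constant is independent of $q$ and $\nu$.*

*Proof.* Correctness follows from Lemma 3.1. Steps 1 and 2 cost $O(n)$. It suffices to show that the remaining work for index $k$ costs $O(1+|Y_k|)$.

The list $Y_k$ holds the entries in $(b_{k+1},b_k]$, and Step 2 summarizes the entries above $b_k$. So $F_y$ and $F_y'$ can be evaluated at any point of $[b_{k+1},b_k]$ in $O(1+|Y_k|)$ steps.

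If $N(b_k)\ge k+1$, then $p_k=b_k$. If $N(b_k)+|Y_k|\le k$, then $p_k=b_{k+1}$. Otherwise $p_k$ is the $(k+1-N(b_k))$-th largest element of $Y_k$, which linear-time selection [12] finds in $O(|Y_k|)$ steps.

To find $t_k^*$, use median search as in [7]. Starting from $(p_k,b_k]$, maintain an interval $(t^-,t^+]$ with $F_y'(t^-)<0\le F_y'(t^+)$. Keep the list of entries in $(t^-,t^+)$, together with the number, sum and sum of squares of the entries that are at least $t^+$. Evaluate $F_y'$ at the median of the list and move the appropriate endpoint there. Each round takes time proportional to the length of the list and at least halves it. The total is $O(1+|Y_k|)$.

When the list is empty, $F_y'(t)=-a(t)+S-st$ on $(t^-,t^+]$, with $s$ and $S$ known. Moreover $s\le k\le\phi''(t_k^*)$. Hence $t_k^*=\nu q a^{q-1}$, where $a$ is the largest root of (2). $\square$

By Lemma 2.1, each optimal threshold gives a proximal point in $O(n)$ further steps. Solving (2) is the most expensive operation in practice. Most of these solutions can be skipped by a standard random-order argument; see [13].

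**Proposition 3.3.** *A randomized version of Algorithm 1 always returns all optimal thresholds in $O(n)$ steps, and solves (2) at most $1+\ln n$ times in expectation.*

*Proof.* Compute all the final intervals $(t^-,t^+]$ first, and visit them in uniformly random order. Let $v$ be the best value found so far, initially $0$. On the current interval, $F_y(t)=\kappa t^{2-\beta}-Q(t)$ with $\kappa=\phi(1)$ and a known quadratic $Q$. Thus $F_y-v$ has the sign of
$$P(t):=\kappa-t^{\beta-2}(Q(t)+v).$$
The positive critical points of $P$ solve the quadratic equation $(\beta-2)(Q+v)+tQ'=0$. So the minimum of $P$ on $[t^-,t^+]$ is found in $O(1)$ steps without solving (2).

If this minimum is positive, discard the interval. If it is zero, its location is $t_k^*$, and $F_y(t_k^*)=v$. If it is negative, solve (2) and update $v$. The $j$-th interval strictly improves on all earlier ones with probability at most $1/j$. Summing over $j$ gives the bound. $\square$

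### 3.2. The cases $q=1/2$ and $q=2/3$

For these exponents, the numbers rounded in Step 1 are $\nu^2/(2y_i^3)$ and $8\nu^3/(9y_i^4)$, respectively. The largest root of (2) is given by the closed forms in [6].

**Example 3.4.** Let $q=1/2$, $\nu=24$ and $y=(13,3.75,\dots,3.75)\in\mathbb R^9$. Then $\phi(t)=144/t$. Step 1 puts $13$ into $Y_0$ and the other entries into $Y_5$. Step 3 finds $t_4^*=4$ and $t_9^*=3$, with
$$F_y(4)=-4.5,\qquad F_y(3)=-4.25 .$$
The unique proximal point is therefore $(9,0,\dots,0)$.

This also shows that Step 4 cannot be replaced by the rule of [6, Remark 3.2], which selects the candidate of largest support when $\|y\|_\infty>\frac32\nu^{2/3}$. That condition holds here, but with the closed form of [6] the rule returns $(10,0.75,\dots,0.75)$.

## 4. The complexity of the proximal operator

For $\varepsilon\ge0$ let
$$K_{n,\varepsilon}:=\{y\in\mathbb R^n:\ \min J_y\ge J_y(0)-\varepsilon\}.$$
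Thus $K_{n,0}$ consists of the inputs for which zero is a proximal point. These sets are convex, so counting their components gives nothing. We shall construct roughly $n!$ corners of $K_{n,0}$ and separate them by one cubic equation.

### 4.1. A family of hard inputs

Put $G_0:=\phi$ and $t_0:=\infty$. For $s\ge0$ define
$$z_{s+1}:=\min_{0<t\le t_s}\Big(t+\sqrt{2G_s(t)}\Big),\qquad G_{s+1}(t):=G_s(t)-\tfrac12(z_{s+1}-t)_+^2,$$
and let $t_{s+1}$ be a point where the minimum is attained. Then $G_n=F_z$ for $z=(z_1,\dots,z_n)$. Write
$$\theta_s:=\phi''(t_s)-s,\qquad \Delta_s:=z_s-z_{s+1}.$$

**Lemma 4.1.** *The recursion is well defined, and the following assertions hold.*

(i) *$G_n\ge0$, $\ t_{s+1}\le z_{s+1}\le t_s$, and $G_n(t_s)=0$ for $1\le s\le n$.*

(ii) *As $s\to\infty$, one has $z_s\sim(\gamma/s)^{1/\beta}$ and*
$$\theta_s\to\frac1{\sqrt{12}},\qquad \Delta_s\sim\frac{\gamma^{1/\beta}}{\beta}s^{-1-1/\beta},\qquad \tau_s:=\frac{t_s-z_{s+1}}{\Delta_s}\to\frac12-\frac1{\sqrt{12}} .$$

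*Proof.* We prove (i) by induction. The minimum exists because the minimized function tends to infinity at $0$ and at $\infty$. Clearly $t_{s+1}\le z_{s+1}$. For $s\ge1$, taking $t=t_s$ gives $z_{s+1}\le t_s$. Hence $G_{s+1}=G_s$ on $[t_s,\infty)$. On $(0,t_s]$, the definition of $z_{s+1}$ gives $G_{s+1}\ge0$, with equality at $t_{s+1}$.

For (ii), note that $G_s(t_s)=G_s'(t_s)=0$ and that $G_s''=\phi''-s$ on $(0,t_s)$. Since $G_s\ge0$, we get $\theta_s\ge0$. Put $h_s:=t_s/(\beta(s+\theta_s))$. For $0\le x<t_s/h_s$,
$$\phi''(t_s-h_sx)=(s+\theta_s)\Big(1-\frac{x}{\beta(s+\theta_s)}\Big)^{-\beta}\ge s+\theta_s+x,\tag{3}$$
and the two sides differ by $O(1/s)$ uniformly for $x\in[0,3]$. Integrating twice gives
$$2G_s(t_s-h_sx)=h_s^2x^2\big(\theta_s+x/3+e_s(x)\big),$$
where $e_s\ge0$ and $e_s=O(1/s)$ on $[0,3]$. Thus $x_s:=(t_s-t_{s+1})/h_s$ maximizes
$$x\Big(1-\sqrt{\theta_s+x/3+e_s(x)}\Big),\tag{4}$$
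and the maximum equals $(t_s-z_{s+1})/h_s$. In particular, $x_s\in[0,3]$. If $\theta_s>1$, then $x_s=0$ and $\theta_{s+1}=\theta_s-1$. So $\theta_s\le1$ for infinitely many $s$.

Let $\theta\in[0,1]$. The substitution $\sigma=\sqrt{\theta+x/3}$ turns $x(1-\sqrt{\theta+x/3})$ into $3(\sigma^2-\theta)(1-\sigma)$. Its unique maximizer on $[\sqrt\theta,\infty)$ is $\sigma=(1+\sqrt{1+3\theta})/3$, which corresponds to
$$x=L(\theta):=\tfrac23\big(1+\sqrt{1+3\theta}\big)-2\theta .$$
By compactness and uniform convergence, $x_s=L(\theta_s)+o(1)$ along the indices with $\theta_s\le1$. For these indices, (3) yields
$$\theta_{s+1}=\psi(\theta_s)+o(1),\qquad \psi(\theta):=\theta+L(\theta)-1 .$$
We have $\psi(0)=1/3$, $\psi(1)=0$ and $\psi'(\theta)=(1+3\theta)^{-1/2}-1\in[-\frac12,0]$. It follows that $\theta_s\le1$ for all large $s$, and that $\theta_s$ converges to the fixed point $1/\sqrt{12}$ of the contraction $\psi$.

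Consequently $x_s\to1$, and the maximum of (4) tends to $\frac12-\frac1{\sqrt{12}}$. Also $t_s=(\gamma/(s+\theta_s))^{1/\beta}$, so $h_s\sim\beta^{-1}\gamma^{1/\beta}s^{-1-1/\beta}$. Finally,
$$\Delta_s=(t_{s-1}-t_s)-(t_{s-1}-z_s)+(t_s-z_{s+1})\sim h_s ,$$
which gives the remaining assertions. $\square$

Since $\beta>2$ and $0<\frac12-\frac1{\sqrt{12}}<\frac14$, we can fix $s_0=s_0(q,\nu)$ such that, for all $s\ge s_0$,
$$z_s\le1,\qquad \Delta_s\ge s^{-3/2},\qquad \Delta_{s+1}\le2\Delta_s,\qquad 0<\tau_s\le\tfrac14,\qquad \theta_s>0 .\tag{5}$$
Let $n\ge s_0$, $m:=n-s_0+1$ and $z:=(z_1,\dots,z_n)$. Let $Z_n$ consist of the $m!$ vectors obtained by permuting the last $m$ coordinates of $z$. By Lemmas 2.1 and 4.1, $Z_n\subset K_{n,0}$.

Moreover, $u^s:=(z-t_s\mathbf 1)_+$ satisfies $J_z(u^s)=J_z(0)$ for $s\in[n]$. So for any perturbation $d$,
$$J_{z+d}(u^s)-J_{z+d}(0)=-D(t_s),\qquad D(t):=\sum_{i=1}^n d_i(z_i-t)_+ .\tag{6}$$
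Define
$$V_n:=\Big\{y\in\mathbb R^n:\ y_i=z_i\text{ for }i<s_0,\quad \sum_{i=s_0}^n(y_i-z_{n+1})^3=\sum_{i=s_0}^n(z_i-z_{n+1})^3\Big\}.$$

**Proposition 4.2.** *If $0\le\varepsilon<(4n)^{-6}$, the points of $Z_n$ lie in distinct connected components of $V_n\cap K_{n,\varepsilon}$.*

*Proof.* Let $z+d\in V_n\cap K_{n,\varepsilon}$ with $\delta:=\|d\|_2\le1$. We first show that
$$\delta\le16n^3(4\varepsilon+\delta^2).\tag{7}$$
Unmarked sums run from $s_0$ to $n$. Put $D_s:=D(z_s)$ and $E_s:=D(t_s)$. Then $D_{s_0}=0$, and $E_s\le\varepsilon$ by (6). Since $D$ is affine on $[z_{s+1},z_s]$,
$$E_s=\tau_sD_s+(1-\tau_s)D_{s+1}.\tag{8}$$

Define weights $\mu_n,\mu_{n-1},\dots,\mu_{s_0}$ by
$$(1-\tau_n)\mu_n=\frac{\Delta_n}2,\qquad (1-\tau_s)\mu_s=\frac{\Delta_s+\Delta_{s+1}}2-\tau_{s+1}\mu_{s+1}.$$
If $0\le\mu_{s+1}\le2\Delta_{s+1}$, the last right side lies in $[\Delta_s/2,3\Delta_s/2]$ by (5). Backward induction gives $\Delta_s/2\le\mu_s\le2\Delta_s$, and hence $\sum\mu_s\le2$.

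Put $w_i:=z_i-z_{n+1}\in[0,1]$ for $i\ge s_0$. The trapezoidal rule is exact for $D$, so (8) gives
$$\sum\mu_sE_s=\sum\Delta_s\frac{D_s+D_{s+1}}2=\int_{z_{n+1}}^{z_{s_0}}D(t)\,dt=\frac12\sum w_i^2d_i .$$
The cubic equation defining $V_n$ reads $\sum(3w_i^2d_i+3w_id_i^2+d_i^3)=0$. Therefore $\sum\mu_sE_s\ge-\delta^2$. Since $|E_s|\le2\varepsilon-E_s$, we obtain
$$\sum|E_s|\le2n^{3/2}\sum\mu_s|E_s|\le2n^{3/2}(4\varepsilon+\delta^2).$$

By (8), $|D_{s+1}|\le\frac43|E_s|+\frac13|D_s|$. Summing gives $\sum_{s=s_0}^{n+1}|D_s|\le2\sum|E_s|$. Also $d_{s_0}+\dots+d_s=(D_{s+1}-D_s)/\Delta_s$, whence
$$\delta\le\|d\|_1\le4n^{3/2}\sum_{s=s_0}^{n+1}|D_s| .$$
Together these estimates prove (7).

For $\varepsilon<(4n)^{-6}$, inequality (7) fails at $\delta=1/(32n^3)$. So the sphere of this radius about $z$ misses $V_n\cap K_{n,\varepsilon}$. Every other point of $Z_n$ is at distance at least $n^{-3/2}$ from $z$, and so lies outside this sphere. By symmetry the same holds at each point of $Z_n$. $\square$

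### 4.2. The trade-off between steps and rounding

Let $n_i:=|\mathcal G_i|$ and $H:=\sum_{i=1}^r n_i\log n_i$.

**Theorem 4.3.** *Let $q\in(0,1)$ be rational, $B\ge0$, and $0\le\varepsilon<(4\max_in_i)^{-6}$. Consider algorithms with budget at most $B$ that return, for every $y\in\mathbb R^l$, a point $u$ minimizing $\nu\|u\|_{1,q}^q+\frac12\|u-y\|_2^2$ to within $\varepsilon$. The least cost of such an algorithm is*
$$\Theta\big(l+(H-B)_+\big).$$
*The constants depend only on $q$, $\nu$ and the list of operations.*

*Proof.* For the upper bound, run Algorithm 1 on each group. An entry of group $i$ can be placed in its list either by a rounding that uses $\log(n_i+1)$ bits, or by a binary search among the $b_k$ in $O(\log(n_i+1))$ steps. Use rounding until the next one would exceed the budget, and binary search afterwards. Since $\sum_in_i\log(n_i+1)\le H+l$, the searches cost $O(l+(H-B)_+)$. The remaining work costs $O(l)$.

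For the lower bound, take such an algorithm with cost $T$. Writing the output forces $T\ge l$. Call group $i$ large if $n_i\ge s_0$. Append $O(l)$ steps that accept $y$ exactly when, for every large group,
$$y_{\mathcal G_i}\in V_{n_i}\qquad\text{and}\qquad J_{y_{\mathcal G_i}}(u_{\mathcal G_i})\ge J_{y_{\mathcal G_i}}(0).$$
Let $W$ be the accepted set. The error on each group is at most $\varepsilon$, so $y\in W$ implies $y_{\mathcal G_i}\in V_{n_i}\cap K_{n_i,\varepsilon}$ for every large group.

Consider the inputs with $y_{\mathcal G_i}\in Z_{n_i}$ on large groups and $y_{\mathcal G_i}=0$ on the others. They belong to $W$, because zero is a proximal point for them. By Proposition 4.2, they lie in distinct components of $W$. Their number is
$$\prod_{n_i\ge s_0}(n_i-s_0+1)!\ \ge\ 2^{H-O(l)} .$$
Lemma 2.2 now gives $H-B\le O(T+l)$. Together with $T\ge l$, this proves the theorem. $\square$

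In particular, one group of size $n$ costs $\Theta(n\log n)$ without rounding. Any linear-time algorithm needs $n\log n-O(n)$ bits of rounding, which matches Algorithm 1 up to $O(n)$.

### 4.3. Randomized algorithms

In this subsection the only operations are $+,-,\times,/$, and there is no rounding. A randomized algorithm of cost $T$ is a probability distribution on trees of cost at most $T$. Lemma 2.2 no longer suffices once errors are allowed.

We follow Grigoriev [14] in combining leading monomials, Hessians and the degree of a gradient map. His theorems concern hyperplane arrangements and polyhedra. The boundary of $K_{n,0}$ is curved, and we use instead the fact that the corners in $Z_n$ lie on a small grid.

The degree of a complex algebraic set means the sum of the degrees of its irreducible components. We need three standard facts [15, Chapters 7 and 8].

- If a polynomial in $m$ variables is computed by $T$ ring operations, its gradient is computed by $O(T+m)$ ring operations (Baur and Strassen).
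- The graph of a polynomial map computed by $T$ ring operations has degree at most $2^T$ (Strassen).
- The degree does not increase on intersecting with an affine subspace, or on taking the closure of a linear image.

For a nonzero polynomial $f$, let $f_v$ be the nonzero homogeneous part of lowest degree of $d\mapsto f(v+d)$.

**Lemma 4.4.** *Let $f\ne0$ be a polynomial in $m$ variables computed by $T$ ring operations. Let $\Lambda\subset\mathbb R$ have $m$ elements, and let $k\in[m]$. At most $2^{O(T+m)}m^{m-k+1}$ points $v\in\Lambda^m$ have the property that the Hessian of $f_v$ has rank at least $k$ somewhere.*

*Proof.* Choose a generic $U\in\mathbb C^{k\times m}$ and then a generic $c\in\mathbb C^k$. For each of the finitely many points $v$ in question, the Jacobian of $U\nabla f_v$ has rank $k$ on a nonempty Zariski open set. So this map takes the value $c$ at some point $d_v$ of that set. By genericity of $c$, the set
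$$X:=\{(x,\xi)\in\mathbb C^m\times\mathbb C:\ \xi\,U\nabla f(x)=c\}$$
has dimension at most $m-k+1$. It is a projection of an affine section of the graph of $(x,\xi)\mapsto\xi\nabla f(x)$. Let $Y$ be the Zariski closure of the projection of $X$ to the $x$-space. Then $\dim Y\le m-k+1$ and $\deg Y\le2^{O(T+m)}$.

Let $\rho:=\deg f_v$. The map $\eta^{1-\rho}U\nabla f(v+\eta d)$ is polynomial in $(\eta,d)$ and equals $U\nabla f_v(d)$ at $\eta=0$. By the implicit function theorem, there are points $d(\eta)\to d_v$ with $(v+\eta d(\eta),\eta^{1-\rho})\in X$ for small $\eta\ne0$. Hence $v\in Y$.

Finally, $|Y\cap\Lambda^m|\le m^{\dim Y}\deg Y$, by induction on the dimension. Indeed, on an irreducible component of positive dimension some coordinate is nonconstant. Fixing it at the $m$ values in $\Lambda$ gives $m$ sets of smaller dimension and no larger degree. $\square$

**Theorem 4.5.** *Let $0<q<1$. Suppose that a randomized algorithm decides whether $0\in\operatorname{prox}_{\nu\|\cdot\|_1^q}(y)$, with error probability at most $1/3$ for every $y\in\mathbb R^n$. Then its cost is $\Omega(n\log n)$.*

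*Proof.* Fix $y_i=z_i$ for $i<s_0$, leaving $m$ variables, and assume $m\ge12$. Remove divisions by carrying numerators and denominators, which multiplies the cost by a constant. Let $T$ be the resulting cost.

We first describe $K_{n,0}$ near $z$. For $y=z+d$, put $\zeta_s:=-D(t_s)$ for $s_0\le s\le n$. These are linear coordinates for $d$, because the matrix $((z_i-t_s)_+)$ is triangular with positive diagonal. By (6), $y\notin K_{n,0}$ if some $\zeta_s<0$. In the other direction, there is a constant $C_n$ such that, for small $d$,
$$\min_s\zeta_s\ge C_n\|d\|_2^2\quad\Longrightarrow\quad z+d\in K_{n,0}.\tag{9}$$

To prove (9), consider the intervals $[z_{s+1},z_s]$ with $s_0\le s<n$, and $(0,z_n]$. On each of them $F_z''$ vanishes at most once. Every zero of $F_z\ge0$ is also a zero of $F_z'$, so by Rolle's theorem each interval contains only one zero of $F_z$, namely the corresponding $t_s$. Moreover $F_z''(t_s)=\theta_s>0$. Hence, for some $c_0,\eta_0>0$,
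$$F_z(t)\ge c_0\min_{s_0\le s\le n}|t-t_s|^2\qquad\text{on }(0,z_{s_0}+\eta_0].$$
The derivative of $\frac12x_+^2$ is 1-Lipschitz. So for $t$ in this interval and the nearest $t_s$,
$$F_{z+d}(t)\ge F_z(t)-D(t)-\tfrac12\|d\|_2^2\ge c_0|t-t_s|^2-\|d\|_1|t-t_s|+\zeta_s-\tfrac12\|d\|_2^2\ge\zeta_s-C_n\|d\|_2^2 .$$
For larger $t$ and small $d$, we have $F_{z+d}(t)=F_z(t)\ge0$. This proves (9). At any other $v\in Z_n$ we use the correspondingly permuted coordinates.

Next we choose test inputs. The product of the polynomials tested on a path has degree at most $R:=T2^T$. Choose weights $\omega_s\in(1,1+1/R)$ that are linearly independent over $\mathbb Q$. Distinct monomials in $\zeta$ then have distinct weights. Among monomials of degree at most $R$, smaller degree implies smaller weight.

At each $v\in Z_n$, consider the *base curve* $\zeta_s=\eta^{\omega_s}$ with $\eta\downarrow0$, and the $m$ *flipped curves* obtained by changing the sign of one $\zeta_s$. The base curve eventually lies in $K_{n,0}$, by (9) and $1<\omega_s<2$. The flipped curves lie outside $K_{n,0}$.

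Along each curve, a nonzero polynomial eventually has the sign of its term of least weight. So each tree eventually follows a fixed path. By bounded convergence, the answer on that path is wrong with probability at most $1/3$. A given flip therefore changes the path with probability at least $1/3$.

By averaging, there is a tree for which at least $m!/5$ points $v$ each have at least $m/6$ flips that change the path. At least $m!/(5\cdot3^T)$ of these points share the same base path. Let $f$ be the product of the nonzero polynomials tested on it. This polynomial is computed by $O(T)$ ring operations.

Fix one of these points $v$. If flipping $\zeta_s$ changes the path, then $\zeta_s$ occurs in the monomial of least weight of some factor of $f$. Hence the monomial $\zeta^\alpha$ of least weight of $f$ involves a set $I$ of at least $m/6\ge2$ variables. By the choice of weights, it is also the monomial of least weight of $f_v$. Along the base curve,
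$$\Big(\frac{\zeta_i\zeta_j\,\partial_i\partial_jf_v}{f_v}\Big)_{i,j\in I}\longrightarrow\alpha_I\alpha_I^\top-\operatorname{diag}(\alpha_I).$$
The limit has determinant $(-1)^{|I|}\big(1-\sum_{i\in I}\alpha_i\big)\prod_{i\in I}\alpha_i\ne0$. So the Hessian of $f_v$ has rank at least $m/6$ somewhere. Lemma 4.4 with $\Lambda=\{z_{s_0},\dots,z_n\}$ gives
$$\frac{m!}{5\cdot3^T}\le2^{O(T+m)}\,m^{5m/6+1}.$$
Thus $T=\Omega(m\log m)=\Omega(n\log n)$. $\square$

**Remark 4.6.** For rational $q$, Theorem 4.5 is sharp. Run Algorithm 1 with binary search in Step 1. Each test it makes, and each final test $F_y(t_k^*)\ge0$, is a fixed semialgebraic condition on boundedly many numbers obtained by arithmetic from $y$ and the constants $b_k$. Such a condition is decided by $O(1)$ arithmetic operations and comparisons.

## 5. Conclusions and remarks

The proximal operator of $\ell_{1,q}^q$ can be evaluated exactly in linear time for every $0<q<1$ (Theorem 3.2). For rational $q$, Theorem 4.3 determines the optimal cost for every rounding budget and every partition. Without rounding, the cost has the order of sorting, in contrast with the convex range $q\ge1$. Theorem 4.5 shows that randomization does not lower this order for the zero test in the arithmetic model. The hard inputs are rearrangements of a single sequence that decays like $s^{-(1-q)/(2-q)}$.

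All these bounds count unit-cost operations on real numbers, and we make no claim about measured running times on small groups. The lower bounds do not cover algorithms with exact transcendental operations. We also leave open whether Theorem 4.5 holds when root extraction is allowed.

## References

[1] J. Huang, S. Ma, H. Xie, C.-H. Zhang, A group bridge approach for variable selection, Biometrika 96 (2) (2009) 339–355.

[2] Y. Hu, C. Li, K. Meng, J. Qin, X. Yang, Group sparse optimization via $\ell_{p,q}$ regularization, J. Mach. Learn. Res. 18 (30) (2017) 1–52.

[3] F. Chen, L. Shen, B. W. Suter, Computing the proximity operator of the $\ell_p$ norm with $0<p<1$, IET Signal Process. 10 (5) (2016) 557–565.

[4] L. Shen, J. Yu, Exact series and error-controlled evaluation of the nonconvex $\ell_p$ proximity operator, arXiv:2606.31951 (2026).

[5] A. Prater-Bennette, L. Shen, E. E. Tripp, A constructive approach for computing the proximity operator of the $p$-th power of the $\ell_1$ norm, Appl. Comput. Harmon. Anal. 67 (2023) 101572.

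[6] R. Lin, S. Chen, H. Feng, Y. Liu, Computing the proximal operator of the $q$-th power of the $\ell_{1,q}$-norm for group sparsity, arXiv:2409.14156 (2024).

[7] P. Brucker, An $O(n)$ algorithm for quadratic knapsack problems, Oper. Res. Lett. 3 (3) (1984) 163–166.

[8] E. van den Berg, M. Schmidt, M. P. Friedlander, K. Murphy, Group sparsity via linear-time projection, Tech. Rep. TR-2008-09, University of British Columbia, 2008.

[9] T. Gonzalez, Algorithms on sets and related problems, Tech. Rep., University of Oklahoma, 1975.

[10] D. T. Lee, Y. F. Wu, Geometric complexity of some location problems, Algorithmica 1 (1986) 193–211.

[11] M. Ben-Or, Lower bounds for algebraic computation trees, in: Proceedings of the 15th ACM Symposium on Theory of Computing, 1983, pp. 80–86.

[12] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, R. E. Tarjan, Time bounds for selection, J. Comput. System Sci. 7 (4) (1973) 448–461.

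[13] T. M. Chan, Geometric applications of a randomized optimization technique, Discrete Comput. Geom. 22 (1999) 547–567.

[14] D. Grigoriev, Randomized complexity lower bound for arrangements and polyhedra, Discrete Comput. Geom. 21 (1999) 329–344.

[15] P. Bürgisser, M. Clausen, M. A. Shokrollahi, Algebraic Complexity Theory, Springer, 1997.
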